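# Upper and Lower Bounds on the Parallel Cache Complexity of Asynchronous Work-Stealing

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer algorithms for linear algebra and dynamic programming are usually run by the randomized work-stealing (RWS) scheduler. Gu, Napier and Sun bounded their cache overhead on $P$ asynchronous processors, leaving polylogarithmic gaps in the leading terms. We close these gaps for eight of their ten algorithms, in the same model.

Our upper bounds replace the factor $P^{1/3}\log^{2/3}n$ by $(P\log P)^{1/3}$, and the factor $P^{1/2}\log n$ by $(P\log P)^{1/2}$, in expectation. We prove matching lower bounds on the leading terms for worst-case processor timings, when $\log^C n\le P\le n^{1/4}$ for a constant $C$.

We also treat edit distance, which they left open. In the same range of $P$, its known leading term is tight up to a polylogarithmic factor. That term disappears if busy processors run at speeds within a constant factor of one another.

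## 1 Introduction

A nested-parallel program says which tasks may run concurrently, and leaves their placement to a scheduler. Under RWS, an idle processor takes a task from a random victim, and must then bring the data of that task into its own cache. The *parallel cache complexity* $Q_P$ is the total number of misses on $P$ private caches of size $M$ with blocks of size $B$. The *overhead* is the amount added to the sequential bound.

For a computation of span $D$, the overhead is $O(PDM/B)$ [1]. Frigo and Strumpen [11] and Cole and Ramachandran [7] gave better bounds for recursive algorithms. The best bounds we know for the algorithms studied here are those of Gu, Napier and Sun [12]. Their main theorem inserts the Frigo–Strumpen bounds for matrix multiplication and related primitives into the recurrence of each algorithm. The leading terms come within polylogarithmic factors of scheduler-independent lower bounds such as $P^{1/3}n^2/B$ [2, 3]. It remained unknown how much of this gap RWS really incurs.

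We answer this question by counting the steals that affect tasks of each size separately. Table 1 lists the results. Throughout,
$$\Lambda=P\log P,\qquad \kappa=\log_2 3 .$$

| Algorithm | Previous overhead | Expected overhead proved here | First term tight? |
|---|---|---|---|
| Kleene, Gaussian elimination | $P^{1/3}\log^{2/3}n\cdot\frac{n^2}{B}+Pn$ | $\Lambda^{1/3}\frac{n^2}{B}+nP^{2/3}\log^{4/3}P$ | yes |
| Triangular solver | $P^{1/3}\log^{5/3}n\cdot\frac{n^2}{B}+Pn$ | $\Lambda^{1/3}\log n\cdot\frac{n^2}{B}+Pn$ | yes |
| Cholesky, LU | $P^{1/3}\log^{5/3}n\cdot\frac{n^2}{B}+Pn\log n$ | $\Lambda^{1/3}\log n\cdot\frac{n^2}{B}+Pn\log n$ | yes |
| Parenthesis | $P^{1/3}\log^{5/3}n\cdot\frac{n^2}{B}+Pn^\kappa$ | $\Lambda^{1/3}\log n\cdot\frac{n^2}{B}+Pn^\kappa$ | yes |
| Least-weight subsequence (LWS) | $P^{1/2}\log^2n\cdot\frac{n}{B}+Pn$ | $\Lambda^{1/2}\log n\cdot\frac nB+nP^{1/2}\log P$ | yes |
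| RNA | $P^{1/2}\log^2n\cdot\frac{n^2}{B}+Pn^\kappa$ | $\Lambda^{1/2}\log n\cdot\frac{n^2}{B}+Pn^\kappa$ | yes |
| GAP | $P^{1/2}\log^2n\cdot\frac{n^2}{B}+Pn^\kappa$ | $(\Lambda^{1/3}+\log n)\frac{n^2}{B}+Pn^\kappa$ | not claimed |
| Protein folding | $P^{1/2}\log n\cdot\frac{n^2}{B}+Pn\log^2n$ | $\frac{n^2+\Lambda^{1/2}n^{3/2}}{B}+nP^{2/3}\log^{4/3}P$ | not claimed |
| Edit distance | $P^{1/2}\frac{n^{1+\kappa/2}}{B}+Pn^\kappa$ | the same; $Pn^\kappa$ with similar speeds | up to polylog |

**Table 1.** The previous bounds are from [12], and from [11, 7] for edit distance. As in [12], false sharing is not charged. The GAP and protein folding rows use the conventions stated in Section 4.4. "Tight" means that for $\log^C n\le P\le n^{1/4}$, some timing allowed in [12] forces that many expected misses for every $M$.

Our contributions are the following.

1. We prove a sharper master theorem for the overhead (Theorem 5). The method improves every bound in the table of [12]. Five additive terms, and the leading terms for GAP and protein folding, improve by polynomial factors.
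2. We prove matching lower bounds for RWS on the leading terms of eight algorithms (Theorem 6). Both the logarithm inside $\Lambda$ and the remaining factors $\log n$ are necessary in the worst case.
3. We determine the leading term for edit distance up to a polylogarithmic factor (Theorem 7).
4. If busy processors run at similar speeds, we remove that term for edit distance. We also replace the factor $\log n$ by $\log P$ in every other leading term except that of LWS.

The lower bounds use timings in which one busy processor is much faster than another. The formal model of [12] permits this, and the fourth contribution shows that it matters.

## 2 Preliminaries

### 2.1 Nested Parallelism

A computation is a series-parallel DAG of instructions. A fork starts a left and a right *branch*, which meet at a join. The *work* is the number of instructions, and the *span* is the length of a longest path. The *sequential order* runs left branches first.

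Instructions are grouped into nested *calls*. A call has one first and one last instruction, $O(1)$ instructions of its own, and $O(1)$ child calls. Problem sizes are powers of two, logarithms are binary, and $P\ge2$.

### 2.2 The RWS Scheduler

A busy processor *holds* the next instruction it will execute. At a fork it pushes the right branch onto the bottom of its deque and enters the left branch. Afterwards it pops the right branch, unless that branch was stolen. In that case the last processor to reach the join continues, and the other becomes idle.

In a *steal step*, some idle processors simultaneously make one *attempt* each. An attempt draws a victim uniformly from the other $P-1$ processors. Each nonempty deque that is drawn loses its top entry to one of the processors that drew it.

An adversary orders instructions and steal steps. It sees the past but not future draws. A timing is *admissible* if it meets the two conditions of [12].

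- **(T1)** Between two attempts of one processor, every processor that is busy throughout executes an instruction.
- **(T2)** Between a failed attempt of a processor and its next attempt, every other processor makes $O(1)$ attempts.

Our upper bounds use only (T1). Our lower bounds satisfy (T2) with constant 1.

An admissible timing has *similar speeds* if, for a constant $c$, it can be cut into *ticks* with the following property. In each tick every processor executes at most $c$ instructions, and every processor that is busy at its start executes at least one. We assume this only where we say so.

A call is *open* from the moment its first instruction is held until it finishes. It is *split* if a branch forked inside it is stolen. We use three standard facts.

- **(F1)** A deque lists right branches of forks that enclose its owner's instruction, with the outermost on top. Every ready instruction is held or begins a branch in a deque.
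- **(F2)** Every open call contains a held instruction. Hence at most $P$ disjoint calls are open at once.
- **(F3)** After the first steal in a call $\tau$, no entry forked outside $\tau$ lies above an entry forked inside $\tau$.

Fact (F1) is an invariant of the rules, and it implies (F2). For (F3), the first steal takes a top entry, so that deque has no outside entries left. Every processor that later enters $\tau$ does so with an empty deque.

### 2.3 Cache Complexity

Each processor has a private ideal cache [10], with $M/B$ at least a large constant. To read a value written by another processor, it must load the block after that write. A stolen branch runs on a fresh stack, and the processor that passes a join takes over the stack of the fork. As in [12], matrices are bit-interleaved and false sharing is not charged.

Every call $\tau$ has a *footprint* $s(\tau)$, at most that of its parent. We require two properties.

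- **(C1)** The operands of $\tau$ occupy $O(1)$ contiguous ranges of total length $O(s(\tau))$. Run sequentially, $\tau$ uses $O(s(\tau))$ words of stack.
- **(C2)** If $\tau$ is not split, it incurs at most $\varphi(\tau)+O(s(\tau)/B+1)$ misses. The values of $\varphi$ on disjoint calls inside $\tau$ sum to at most $\varphi(\tau)$.

Property (C2) expresses the known sequential bounds [3, 5, 9, 10, 12]. For a call of work $W$, the function $\varphi$ is a constant times $W/(B\sqrt M)$ in the algorithms built on matrix multiplication, and a constant times $W/(BM)$ in the others. A recursive GAP call of size $m$ has the further term $O(m^2\log M/B)$. We write $\varphi$ alone for the value at the root.

## 3 RWS Analysis Inside a Call

Fix a call $\tau$ in an arbitrary computation. In this section we condition on the history up to the first steal in $\tau$, and count only later attempts. The argument is a local version of the path arguments in [4, 12].

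We allow some disjoint calls inside $\tau$ to be contracted to single nodes. A path from the first node of $\tau$ *waits* when its first unfinished node begins a branch that lies in a deque.

**Lemma 1.** Take $N$ such paths, each with at most $f$ forks. Let $A$ be the maximum, over these paths, of the number of attempts made while the path waits. Then $\mathbb E A\le4P(f+\ln N)$, and $A$ exceeds this bound by more than $4Px$ with probability at most $e^{-x}$.

*Proof.* Fix a path $\pi$. Consider a steal step with $a\le P$ attempts, made while $\pi$ waits in some deque. That deque is drawn with probability
$$q\ge1-e^{-a/P}\ge a/(2P).$$
By (F1) and (F3), its top entry is the right branch of a fork on $\pi$. Hence the number $X$ of such successful steps is at most $f$.

Let $A_\pi$ count the attempts made while $\pi$ waits. Since $1-q/2\le e^{-a/(4P)}$, the process $e^{A_\pi/(4P)}2^{-X}$ is a supermartingale. So $\mathbb E e^{A_\pi/(4P)}\le2^f$, and therefore $\mathbb E e^{A/(4P)}\le N2^f$. Apply the inequalities of Jensen and Markov. ∎

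The *critical path* is found by starting at the last node and repeatedly moving to the predecessor that finished last. Its first unfinished node is always ready.

**Lemma 2.** Let $\mathcal A$ be a fixed family of disjoint calls inside $\tau$. The following bounds hold in expectation.

(a) If $\tau$ has span $D$, there are $O(PD)$ steals in $\tau$.

(b) Suppose $|\mathcal A|\le2^h$, and each member is reached from the start of $\tau$ by a path with $O(h+1)$ instructions and no join. Then $O(P(h+1))$ members are split.

(c) Suppose speeds are similar and every member has work at least $w\ge1$. Let $D_w$ be the span of $\tau$ after contracting every maximal call of work at most $w$. Then $O(PD_w)$ members are split.

With probability at least $1-e^{-x}$, each bound holds after adding $O(Px)$.

*Proof.* By (T1), at most $P$ attempts occur while any one instruction is held.

(a) At every moment the critical path waits or has a held instruction. It is one of at most $2^D$ paths. The number of attempts is therefore at most $PD+A$, and Lemma 1 bounds $A$.

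(b) On a path without joins, the first unexecuted instruction is always ready. So all members have been opened after $O(P(h+1))+A$ attempts, where Lemma 1 applies with $N\le2^h$ and $f=O(h+1)$. A split member has either suffered a steal by that moment, or is open at that moment. By (F2), at most $P$ are of the second kind.

(c) Use the critical path of the contracted DAG. By Lemma 1, $O(PD_w)$ attempts are made while it waits, and each splits at most one member.

The remaining time consists of at most $D_w$ periods, in each of which one node of the path is in progress. By (F2), that node has an instruction executed in every full tick of its period. So the period meets at most $w+2$ ticks and contains at most $cP(w+2)$ instructions. At most $3cP$ members lie wholly within the period, and at most $2P$ are open at its ends. Hence each period splits $O(P)$ members.

The tail bounds follow from the tail bound in Lemma 1. ∎

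## 4 Analysis for Parallel Cache Complexity

### 4.1 Related Work

Frigo and Strumpen [11] bound the misses in terms of the total number $S$ of steals. For matrix multiplication the overhead is $O(S^{1/3}n^2/B+S)$. Cole and Ramachandran [7, 8] obtain such bounds by charging misses to the sizes of tasks that suffer steals, and they also account for execution stacks. Lemma 3 below is a version of their accounting. These analyses allow all $S$ steals to hit the largest tasks. The analysis in [12] avoids this loss between calls to primitives, but keeps it within each primitive.

Other work changes the scheduler or the algorithm. Examples are priority work-stealing [6], which steals tasks in order of size, and the processor-aware algorithms of [5, 14]. Worst-case numbers of steals in trees are studied in [13]. We keep RWS and processor-oblivious algorithms.

### 4.2 Our Approach

The algorithms are built from two primitives.

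A *loop* is a binary recursion over independent iterations, whose footprint halves at each step. Iterations have constant work unless stated otherwise.

A *$d$-grid* of side $m$ [3], for $d=2$ or $d=3$, computes
$$O_i\gets O_i\oplus\bigoplus_k f(X_k,i,k)\qquad\text{or}\qquad O_{ij}\gets O_{ij}\oplus\bigoplus_k f(X_{ik},X'_{kj},i,j,k).$$
Matrix multiplication is a 3-grid. We use the standard algorithm with work $\Theta(m^d)$ and span $O(\log^2m)$. It halves the index ranges in rotation and forks the two halves. When it halves the range of $k$, the right half overwrites a fresh buffer, so no clearing pass is needed. After the join, a loop merges the buffer into the output.

There are $2^h$ grid calls at depth $h$. Each has footprint and output size $\Theta(m^{d-1}2^{-h(1-1/d)})$.

Let $Y(\tau)$ be the sum of the footprints of the split calls in $\tau$, including $\tau$ itself but excluding loop calls. Let $Y$ and $s$ be the values at the root, and let $S$ be the number of steals.

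**Lemma 3.** In every execution, $Q_P\le\varphi+O((s+Y)/B+S+1)$.

*Proof.* Let $\mathcal U$ be the set of split calls with footprint greater than $B$. It is closed under taking ancestors. Call the maximal calls outside $\mathcal U$ the *fringe*. Every instruction lies in a fringe call or is one of the $O(1)$ own instructions of a call in $\mathcal U$.

An unsplit fringe call is bounded by (C2), and the terms $\varphi(\tau)$ sum to at most $\varphi$.

A split fringe call has footprint at most $B$. Suppose it contains $S'$ steals. Cut its execution at the stolen branches and their joins. This gives at most $2S'+1$ pieces, each run by one processor on one stack. A piece touches $O(B)$ consecutive words of that stack, together with the frame and operands of one call of footprint at most $B$. By (C1) it costs $O(1)$ misses.

It remains to bound $|\mathcal U|+\sum_{\text{fringe}}s(\tau)/B$. A non-loop call $\tau\in\mathcal U$ and its fringe children contribute $O(s(\tau)/B)$. A whole loop of footprint $s'$ has $O(s'/B)$ loop calls of footprint greater than $B$, and their fringe children have total footprint at most $s'$. Charge this to the parent of the loop. What is left over, if the root is a loop or a fringe call, is $O(s/B)$. ∎

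**Lemma 4.** Let $\tau$ be a $d$-grid of side $m$ in any computation. Conditioned on the history up to its first steal, $\mathbb E Y(\tau)=O(\Lambda^{1/d}m^{d-1})$.

*Proof.* By Lemma 2(b), the expected number of split grid calls at depth $h$ is $O(\min\{2^h,P(h+1)\})$. It therefore suffices to show that
$$\sum_{h\ge0}\min\{2^h,P(h+1)\}\,2^{-h(1-1/d)}=O(\Lambda^{1/d}).\tag{1}$$
Let $h_0=\lceil\log\Lambda\rceil=O(\log P)$. The terms with $h\le h_0$ are at most $2^{h/d}$. The term with $h=h_0+j$ is $O(\Lambda^{1/d}(j+1)2^{-j/2})$. Both parts sum to $O(\Lambda^{1/d})$. ∎

**Definition.** An *$(\alpha,\sigma,l)$-procedure* is a recursive procedure whose calls of size $m$ have footprint $\Theta(m^l)$ and work $\Theta(m^g)$, for a constant $g>1$. For $m>1$ it runs a fixed series-parallel *body*. The body has $O(1)$ auxiliary calls and $\alpha$ recursive calls of size $m/2$. The largest number of recursive calls on a path through the body is $\sigma$.

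The root has size $n$, and the recursive calls of size $n/2^i$ form *level* $i$. Put
$$G(n)=\begin{cases}n^l&\text{if }\alpha<2^l,\\ n^l\log n&\text{if }\alpha=2^l,\\ n^{\log\alpha}&\text{if }\alpha>2^l.\end{cases}$$

**Theorem 5 (Main Theorem).** Consider an $(\alpha,\sigma,l)$-procedure of span $D$ that satisfies (C1) and (C2), and whose auxiliary calls are loops and $d$-grids. Under every admissible timing,
$$\mathbb E Q_P\le\varphi+O\!\left((P\log P)^{1/d}\,\frac{G(n)}{B}+PD\right).$$

(a) If $\alpha=2$, the term $PD$ may be replaced by $n(P\log^2P)^{1-1/g}$.

(b) The displayed bound and (a) hold with high probability in $n$ when $\log P$ is replaced by $\log n$.

(c) If speeds are similar and $2\le\sigma<\alpha=2^l$, then $G(n)$ may be replaced by $n^l\log P$ in the displayed bound.

*Proof.* Let $\nu_i\le\alpha^i$ be the expected number of split calls at level $i$. An auxiliary grid can be split only if its parent is. Since Lemma 4 is conditional on the first steal in the grid,
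$$\mathbb EY=O\Big(\Lambda^{1/d}\sum_i\nu_i\,(n/2^i)^l\Big)=O(\Lambda^{1/d}G(n)).\tag{2}$$
Lemma 2(a) gives $\mathbb ES=O(PD)$. Lemma 3 now gives the displayed bound.

(a) The bodies contain $O(n)$ forks of their own in total. There are $n/m$ recursive calls of size $m$. The auxiliary calls of each suffer $O(\min\{m^g,P\log^2m\})$ expected steals, by their work and by Lemma 2(a). Splitting the sum over powers of two at $m_0=(P\log^2P)^{1/g}$ gives $\mathbb ES=O(nm_0^{g-1})$.

(b) Take $x=O(\log n)$ in Lemma 2, with a union bound over all $n^{O(1)}$ calls and depths. Every grid then has at most $\min\{2^h,O(P\log n)\}$ split calls at depth $h$. Every auxiliary call suffers $O(P\log^2n)$ steals. Also $S=O(PD)$, because $D\ge\log n$. The same sums give the claim.

(c) Apply Lemma 2(c) to the calls at level $i$, with $w$ equal to their work. In a loop or grid of work $W$, calls at depth $h$ have work $O(W/2^h)$, and each grid call adds at most one loop. So an auxiliary call made at level $j<i$ has contracted span $O((i-j)^2)$. A path meets at most $\sigma^j$ calls of level $j$. Hence
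$$D_w=O\Big(\sigma^i+\sum_{j<i}\sigma^j(i-j)^2\Big)=O(\sigma^i),$$
and so
$$\nu_i=O(\min\{\alpha^i,P\sigma^i\}).\tag{3}$$
When $\sigma<\alpha=2^l$, the sum in (2) has $O(\log P)$ terms of size $O(n^l)$, followed by a geometric tail. ∎

The derivation of (3) needs only similar speeds and $\sigma\ge2$. Because Lemma 2 is local, the bounds on $Y$ also hold when the procedure is called from a larger computation.

### 4.3 Kleene's Algorithm as an Example

Kleene's algorithm for all-pairs shortest paths makes two recursive calls in series and six matrix products. Thus $\alpha=\sigma=l=2$ and $d=g=3$. Theorem 5(a) gives
$$\mathbb EQ_P=O\!\left(\frac{n^3}{B\sqrt M}+(P\log P)^{1/3}\frac{n^2}{B}+nP^{2/3}\log^{4/3}P\right).$$
The earlier analysis lets all $O(P\log^2n)$ steals of a product hit its largest tasks. By Lemma 2(b), only $O(P\log P)$ tasks are split at each depth $O(\log P)$, and deeper tasks are too small to matter.

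### 4.4 Other Applications

We use the algorithms whose recurrences are listed in [12]; details are in [3, 5, 9]. *Quadrant order* means one recursive call, then two in parallel, then a fourth, with auxiliary calls in between. It has $\alpha=4$, $\sigma=3$ and span $O(n^\kappa)$.

**Direct applications.** Theorem 5 applies with the following parameters.

| Procedure | $\alpha$ | $\sigma$ | $l$ | $d$ | $g$ | Span |
|---|---|---|---|---|---|---|
| Gaussian elimination | 2 | 2 | 2 | 3 | 3 | $O(n)$ |
| Triangular solver | 4 | 2 | 2 | 3 | 3 | $O(n)$ |
| LWS | 2 | 2 | 1 | 2 | 2 | $O(n)$ |
| RNA | 4 | 3 | 2 | 2 | 4 | $O(n^\kappa)$ |
| Parenthesis, square subproblem | 4 | 3 | 2 | 3 | 3 | $O(n^\kappa)$ |

**Cholesky, LU and parenthesis.** Each makes two recursive calls and $O(1)$ calls to 3-grids, triangular solvers or square subproblems. By (2), the worst-case value $y(n)$ of $\mathbb EY$ satisfies
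$$y(n)\le2y(n/2)+O(\Lambda^{1/3}n^2\log n).$$
So $y(n)=O(\Lambda^{1/3}n^2\log n)$. With similar speeds, $\log n$ becomes $\log P$. The span is $O(n\log n)$ for the two factorizations and $O(n^\kappa)$ for parenthesis. Lemmas 2(a) and 3 give the entries in Table 1.

**GAP and protein folding.** A call of size $m$ makes $O(1)$ transpositions and runs $O(1)$ *batches*. A batch consists of $m/2$ independent 2-grids of side $m/2$, which we run in a parallel loop. Following [12], we charge a change of layout as a transposition, that is, as a loop. These two rows of Table 1 rely on that convention.

Measure depth from the root of a batch. A grid call at depth $h$ then has footprint $\Theta(m^{3/2}2^{-h/2})$. Lemma 2(b) and (1) bound $\mathbb EY$ for the batch by $O(\Lambda^{1/2}m^{3/2})$, and counting all its calls gives $O(m^3)$. So a split recursive call and its auxiliary calls contribute
$$O\big(m^2+\min\{m^3,\Lambda^{1/2}m^{3/2}\}\big).$$

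GAP uses quadrant order and has $(n/m)^2$ calls of size $m$. Therefore
$$\mathbb EY=O\Big(n^2\sum_m\big(1+\min\{m,\sqrt{\Lambda/m}\}\big)\Big)=O\big(n^2(\log n+\Lambda^{1/3})\big).$$
The proof of (3) also covers batches, so with similar speeds $\log n$ becomes $\log P$.

Protein folding has $n/m$ calls of size $m$, so $\mathbb EY=O(n^2+\Lambda^{1/2}n^{3/2})$. The proof of Theorem 5(a) applies to it with $g=3$.

These leading terms can be smaller than the value $P^{1/2}n^2/B$ that [12] lists as a lower bound. That value corresponds to spreading every single grid over all $P$ processors, which a batch need not do.

**Edit distance.** The algorithm fills the table in quadrant order and has no auxiliary calls. It stores only the latest entry of each diagonal, so $l=1$. At most $\min\{4^i,S\}$ calls at level $i$ are split, so $Y=O(n\sqrt S)$. This recovers the known overhead $O(P^{1/2}n^{1+\kappa/2}/B+Pn^\kappa)$.

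With similar speeds, (3) gives $\mathbb EY=O(\sum_iP3^in/2^i)=O(Pn^\kappa)$. Hence
$$\mathbb EQ_P=O\!\left(\frac{n^2}{BM}+Pn^\kappa\right).$$

## 5 Lower Bounds for RWS

Call a procedure *left-critical* if $\sigma\ge2$ and the path through its body that takes every left branch meets $\sigma$ recursive calls. The triangular solver and the quadrant-order procedures are left-critical. Below, $P_0$ and $C$ are sufficiently large constants that depend only on the procedure.

**Theorem 6.** Take a procedure as in Theorem 5, with $l\ge d-1$, whose body contains a $d$-grid of footprint $\Theta(m^l)$. Let $P_0\le P\le n^{1/4}$, and assume one of the following.

1. $\alpha<2^l$.
2. $\alpha=2^l$, and the body has no fork of its own.
3. $\alpha=2^l$, $P\ge\log^Cn$, the procedure is left-critical, and the grid comes after a recursive call on some path through the body.

Then some admissible timing gives $\mathbb EQ_P=\Omega(\Lambda^{1/d}G(n)/B)$, for every $M$.

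**Theorem 7.** For edit distance with $\log^Cn\le P\le n^{1/4}$, some admissible timing gives
$$\mathbb EQ_P\ge\frac{P^{1/2}n^{1+\kappa/2}}{B\log^{O(1)}n}$$
for every $M$.

For large $M$ the sequential cost is only $O(n^l/B+1)$, so these are bounds on the overhead.

### 5.1 Attacks

A *transfer* is a write whose value is read by another processor. One load delivers at most $B$ values, so $Q_P$ is at least the number of transfers divided by $B$.

Our timings make one attempt at a time. Idle processors form a queue, and the one at the front makes the attempt. A processor goes to the back when it fails or becomes idle.

Instructions run *at once* if no attempt is made in the meantime. A processor *crawls* if it executes one instruction after every $\lfloor P/3\rfloor$ attempts.

We will maintain two invariants. No instruction is held for more than $\lfloor P/3\rfloor$ attempts, and at most $3P/8$ processors are busy when an attempt is made. The queue gives (T2). Two attempts of one processor are separated by at least $P/2$ others, which gives (T1).

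Suppose a processor opens a call $\tau$ with $O(1)$ older entries in its deque. An *attack of length $\Delta$* is a rule for timing the instructions of $\tau$ such that:

- no instruction is held for more than $\lfloor P/3\rfloor$ attempts;
- at most $P/4$ processors are busy in $\tau$ when an attempt is made;
- $\tau$ finishes within $P\Delta$ attempts.

An attack may *abort*, which means running the rest of $\tau$ at once. Its *yield* is the expected number of transfers within $\tau$, conditioned on the past. The adversary may use private randomness, which can afterwards be fixed by averaging.

### 5.2 Attacking One Grid

We want to split about $P\log P$ tasks of equal size, although only $P/4$ processors may be busy. We do this by delaying different parts of the fork tree by different amounts, so that they reach the critical depth at different times.

**Lemma 8.** If $m\ge P\ge P_0$, a $d$-grid of side $m$ has an attack of length $O(\log P)$ and yield $\Omega(\Lambda^{1/d}m^{d-1})$.

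*Proof.* Let $h$ be the largest depth at which the range of $k$ is halved and $2^h\le2^{-14}\Lambda$. Then $2^h=\Theta(\Lambda)$ and $\log P\le h=(1+o(1))\log P$. Name each grid call by the bit string of its path from the root, with 1 for right. We refer to the calls of depth at most $h$ as *nodes*.

*The clock.* The adversary assigns independent exponential gaps of rate $P-1$ to successive attempts. On this clock, busy processors are drawn as victims by independent Poisson processes of rate 1.

*The delays.* Let $U$ be the power of two in $(h/32,h/16]$, and let $h'=\lfloor h/4\rfloor$. The $\log U$ bits of a node $v$ after position $h'$ encode a number $u(v)\in\{0,\dots,U-1\}$. Let $J$ consist of the later positions up to $\lfloor3h/4\rfloor$, so $|J|\ge h/3$. Put $\delta_v=1/4$ if the last bit of $v$ is one of its first $u(v)$ ones in $J$. Put $\delta_v=0$ otherwise. Only right children are delayed.

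*The rule.* A processor that opens the root, or steals a node $v$, first waits for time $\delta_v$. It then runs at once to the leftmost descendant of depth $h+1$, and crawls there.

When the right child of a node of depth $h$ is stolen, the victim and the thief run their two children at once. The processor that passes the join continues at once, until it is idle or the grid is finished.

Time 0 is the moment when the older entries in the first processor's deque have been stolen. The root becomes *alive* then. When the right child of an alive node is stolen, the node dies, and its children become alive if they are nodes.

Abort if more than $P/4$ nodes are alive, if a delay spans $\lfloor P/3\rfloor$ attempts, or if $11hP$ attempts have been made.

A processor crawls for $O(\log P)$ instructions, while a call of depth $h+1$ has work at least $P/\log P$. So no such call is finished by crawling. After time 0, the busy processors in the grid correspond to the alive nodes, and the rule is an attack of length $11h$.

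Once the delay of an alive node has passed, its right child is on top of its processor's deque. Until an abort, node $v$ therefore lives for time $\delta_v+E_v$, where the $E_v$ are independent exponentials of mean 1. We analyze this branching process without aborts.

*The time limits.* The older entries are removed within $hP$ attempts with probability $1-o(1)$.

A sum of $h+1$ of the $E_v$ exceeds $4h$ with probability at most $2^{h+1}e^{-2h}$. There are $2^h$ paths, each with total delay less than $U/4$. So all nodes die by time $5h$ with probability $1-o(1)$.

By Poisson tail bounds, at most $10hP$ attempts occur in that time with probability $1-o(1)$. Each of the fewer than $2^{h+1}$ delays spans $\lfloor P/3\rfloor$ attempts with probability $e^{-\Omega(P)}$.

*The number of alive nodes.* Call a node *regular* if its depth exceeds $\lfloor3h/4\rfloor$ and it has at least $U$ ones in $J$. By a Chernoff bound, the number of other nodes is at most
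$$2^{3h/4+1}+2^{h+1}e^{-\Omega(h)}=o(P).$$

Condition on the birth times $t_r$ of the nodes $r$ of depth $h'$. A regular node $v$ below $r$ is born at time $t_r+u(v)/4+\Gamma_v$, where $\Gamma_v$ sums the exponentials from $r$ to the parent of $v$. It lives for time $E_v$. The law of $(\Gamma_v,E_v)$ depends only on the depth of $v$.

Partition the regular nodes into groups of $U$ that differ only in the bits encoding $u$. Fix a time interval of length 1. Given $\Gamma$ and $E$, the lifetime meets this interval for at most $4(E+1)+1$ values of $u$. So in expectation at most 9 nodes of a group are alive at some point of the interval. Over all groups, the expectation is at most
$$9\cdot2^{h+1}/U\le576\cdot2^h/h\le P/16.$$

The $2^{h'}$ subtrees contribute independently, and each contributes at most $2^{h-h'+1}$. By Hoeffding's inequality, the total exceeds $P/8$ with probability
$$\exp\big(-\Omega(P^22^{h'}/4^h)\big)=\exp(-P^{\Omega(1)}).$$
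A union bound over $5h$ intervals shows that the attack aborts with probability $o(1)$.

*The yield.* Without an abort, the two children of every node of depth $h$ are run entirely by two different processors. The merging loop reads both outputs, so one of them is transferred. This gives
$$2^h\cdot\Omega\big(m^{d-1}2^{-h(1-1/d)}\big)=\Omega(\Lambda^{1/d}m^{d-1})$$
transfers. ∎

### 5.3 Attacking Parallel Calls One at a Time

Parallel recursive calls might be expected to share the thieves among them. We show that the adversary can instead stall all but one of them, using few processors.

Fix a level $I$. Suppose each recursive call at level at most $I$ has at most one designated child, its *target*. A target must come after a recursive call in the body. It is either an auxiliary call or, for a parent at level $I$, a recursive call that precedes no other recursive call in the body.

**Lemma 9.** Take a left-critical procedure in which every target has an attack of length $\Delta\ge1$. Suppose that
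$$P\ge\log^Cn\qquad\text{and}\qquad\alpha^I\Delta\le n^{\log\sigma}/\log^Cn.$$
Then there is a set of calls containing at least half of each level $i\le I$, and an admissible timing that attacks all their targets with probability at least $3/4$.

*Proof.* A recursive child is *early* if no recursive call precedes it in the body. Since $\sigma\ge2$, at most $\alpha-1$ children are early. Let $b=\lceil\alpha\ln(2\log n)\rceil$.

Mark every call at level at most $I+1$ whose last $b$ steps from the root all lead to early children. Also mark every call at level $I+1$ that is not a target. An *anchor* is a marked call with no marked proper ancestor. A recursive call at level at most $I$ is *active* if neither it nor an ancestor is marked.

The fraction of level $i\le I$ that is not active is at most $i(1-1/\alpha)^b\le1/2$. The active calls form the required set. Every recursive child of an active call, other than a target, is or contains an anchor.

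*The timing.*

1. A processor that opens an anchor crawls in it. A branch stolen from inside an anchor is run at once.
2. The target of an active call is attacked when it opens.
3. All other instructions are run at once.
4. The execution is *settled* when nothing is left to run at once, no attack is in progress, and no deque holds a branch forked in an active body. Then we *release* the first unfinished anchor in sequential order, by running it to completion at once. Otherwise we make an attempt.

In a settled state every ready instruction lies in an open anchor. In particular, the first unexecuted instruction in sequential order does, so the anchor to be released is open.

The releases divide the execution into *phases*. We prove three claims for as long as no anchor has finished by crawling. We then show that this never happens. Let $a$ be the anchor released at the start of the current phase.

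*Claim 1: at most $H=(I+1)\alpha^{b+2}=\log^{O(1)}n$ anchors and active calls are open during a phase.*

Let $z$ be such a call that does not contain $a$. Everything before $a$ in sequential order is finished, so $z$ comes after $a$. Let $x$ be their lowest common ancestor, and let $y$ be the child of $x$ that contains $z$. No anchor in $y$ is finished. So every step from $y$ to $z$ leads to an early child, since otherwise an unfinished anchor would precede $z$. There are at most $b$ such steps.

Thus $z$ is at most $b+1$ levels below an ancestor of $a$, which gives the count. In the first phase, the same argument applies with $y$ the root.

*Claim 2: a phase has at most $I+1$ attacks, they do not overlap, and each starts with $O(1)$ older deque entries.*

Suppose the target $T$ of $x$ opens in this phase. Some anchor in $x$ precedes $T$. So this is not the first phase, and $x$ was already open in the last settled state.

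In that state $T$ had an unfinished predecessor, and the earliest one lay in an open anchor. That anchor must finish before $T$ opens, so it is $a$. As $x$ was open, $a$ lies in a child of $x$ that precedes $T$.

Hence the targets of this phase belong to ancestors of $a$, and each precedes the targets of higher ancestors. Any older entry present when $T$ opens was pushed in this phase by a fork enclosing $T$. Such a fork lies in the body of $x$, so there are $O(1)$ of them.

Claims 1 and 2 show that at most $H+P/4\le3P/8$ processors are busy at any attempt. So the timing is admissible.

*Claim 3: with probability at least $3/4$, every phase has at most $P\Delta\log^{O(1)}n$ attempts.*

The attacks of a phase use at most $(I+1)P\Delta$ attempts. At any other attempt, some deque holds a branch forked in an active body, and by (F1) has such a branch on top. The attempt removes one with probability at least $1/P$. By Claim 1, only $O(H)$ such branches are pushed in a phase. A Chernoff bound and a union bound over the $n^{O(1)}$ phases prove the claim. If a phase reaches the limit, we run the rest of the computation at once.

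*No anchor finishes by crawling.* Let $z$ be an anchor at level $j$. By the proof of Claim 1, when $z$ opens, all anchors still to be released before it lie in one of its ancestors at level at least $j-b-1$. So $z$ is released within $\alpha^{I+b+2-j}$ phases. In that time its processor crawls for at most $\alpha^{I-j}\Delta\log^{O(1)}n$ instructions.

Branches stolen inside $z$ finish at once, so this processor must execute the whole leftmost path of $z$. Since the procedure is left-critical, that path has at least
$$\sigma^{\log n-j}\ge n^{\log\sigma}\alpha^{-j}$$
instructions. For large $C$, the hypothesis makes this greater than the number crawled. ∎

Whether an attack starts is determined by the past. So the expected number of transfers under this timing is at least $3/4$ of the sum of the guaranteed yields over the active calls.

### 5.4 Proof of Theorem 6

Grids called at levels $i\le\frac12\log n$ have side $\Omega(\sqrt n)$, which is at least $P$. Lemma 8 gives each of them yield $\Omega(\Lambda^{1/d}(n/2^i)^l)$.

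In case 1, attack the grid of the root and run everything else at once.

In case 2, the grids are in series. Attack the grid of every call at these levels, and run everything else at once.

In case 3, apply Lemma 9 with the grids as targets, $\Delta=O(\log P)$ and $I=\lfloor\log n/(2\log\alpha)\rfloor$.

In cases 2 and 3, each of $\Omega(\log n)$ levels contributes $\Omega(\Lambda^{1/d}n^l)$ expected transfers. ∎

Case 1 covers Kleene's algorithm and Gaussian elimination, and case 2 covers LWS. Case 3 covers the triangular solver, RNA and the square parenthesis subproblem.

Cholesky, LU and parenthesis each call one of the procedures of case 3 at size $n/2$. Apply the same timing to that call and run everything outside it at once. Its $O(1)$ older deque entries are treated as branches of an active body, so they are removed in the first phase. This proves every entry marked "yes" in Table 1.

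### 5.5 Proof of Theorem 7

Let $K=2^k$ satisfy $P/8<K\le P/4$. We first attack an edit distance call of size $m$, where $K^2\log^2n\le m\le n$.

Its children are a first quadrant, two parallel middle quadrants, and a last quadrant. A *tile* is a descendant $2k$ levels down for which exactly $k$ steps lead to middle quadrants. Tiles have side $m/K^2$, and they have three properties.

- There are $\binom{2k}{k}4^k\ge K^4/(2k+1)$ tiles.
- A path meets at most $\binom{2k}{k}2^k\le K^3$ tiles, one for each word over {first, middle, last} with $k$ middles.
- At most $K$ tiles are pairwise parallel. This follows by induction, since parallel tiles can separate only at a middle step.

Run every instruction at once, with one exception. After executing the fork in the body of a tile, a processor crawls until that right branch is stolen. At every attempt the busy processors are then in distinct open tiles, so there are at most $K$ of them.

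A crawl ends after $k+O(1)$ draws of its deque. With probability at least $3/4$, every crawl ends within $O(P\log n)$ attempts, and we abort otherwise. In that time a crawling processor cannot finish its quadrant.

To bound the length of the attack, contract the tiles and the maximal calls that are disjoint from all tiles. Every path now has $O(kK^3)$ nodes. At most $O(PK^3\log n)$ attempts occur while the critical path is in a tile. All other attempts occur while it waits, and by Lemma 1 there are $O(PkK^3)$ of them in expectation.

We can therefore also abort after $P\Delta$ attempts, with $\Delta=O(K^3\log n)$, and still avoid all aborts with probability at least $1/2$.

Without an abort, one processor runs the first quadrant of each tile and another runs its right middle quadrant. The second reads $m/(2K^2)$ boundary values written by the first. So the yield is $\Omega(mK^2/\log n)$.

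Now apply Lemma 9. Take the largest $I$ with $4^I\Delta\le n^\kappa/\log^Cn$, and let the targets be the last quadrants of the calls at level $I$. Then
$$2^I=\frac{n^{\kappa/2}}{K^{3/2}\log^{O(1)}n},\qquad m=\frac{n}{2^{I+1}}.$$
Since $K\le n^{1/4}$, we have $I\ge0$ and $m/K^2=\Omega(n^{0.08})$, as required. The expected number of transfers is
$$\Omega\!\left(\frac{4^ImK^2}{\log n}\right)=\Omega\!\left(\frac{n\,2^IK^2}{\log n}\right)\ge\frac{P^{1/2}n^{1+\kappa/2}}{\log^{O(1)}n}.\qquad∎$$

## 6 Discussions

Under admissible timings, no analysis of RWS can reach the scheduler-independent bound $P^{1/3}n^2/B$ for the standard matrix multiplication algorithm. Taking $M=n^2/P^{2/3}$ in Lemma 8 also shows that the overhead $O(PM/B)$, conjectured for grids in [3], does not hold for all such timings.

With similar speeds, Theorem 5(c) and the edit distance bound beat the general lower bounds. We have no matching lower bounds in that setting, and in particular we do not determine the overhead on processors that run in lock-step. We also leave open whether the additive terms in Table 1, and the leading terms for GAP and protein folding, are tight.

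## References

[1] U. Acar, G. Blelloch, R. Blumofe. The data locality of work stealing. *Theory of Computing Systems* 35, 2002.

[2] G. Ballard, E. Carson, J. Demmel, M. Hoemmen, N. Knight, O. Schwartz. Communication lower bounds and optimal algorithms for numerical linear algebra. *Acta Numerica* 23, 2014.

[3] G. Blelloch, Y. Gu. Improved parallel cache-oblivious algorithms for dynamic programming and linear algebra. APoCS 2020. arXiv:1809.09330.

[4] R. Blumofe, C. Leiserson. Scheduling multithreaded computations by work stealing. *Journal of the ACM* 46, 1999.

[5] R. Chowdhury, V. Ramachandran. Cache-efficient dynamic programming algorithms for multicores. SPAA 2008.

[6] R. Cole, V. Ramachandran. Efficient resource oblivious algorithms for multicores. arXiv:1103.4071.

[7] R. Cole, V. Ramachandran. Revisiting the cache miss analysis of multithreaded algorithms. LATIN 2012.

[8] R. Cole, V. Ramachandran. Bounding cache miss costs of multithreaded computations under general schedulers. SPAA 2017. arXiv:1705.08350.

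[9] D. Dinh, H. Simhadri, Y. Tang. Extending the nested parallel model to the nested dataflow model with provably efficient schedulers. SPAA 2016.

[10] M. Frigo, C. Leiserson, H. Prokop, S. Ramachandran. Cache-oblivious algorithms. FOCS 1999.

[11] M. Frigo, V. Strumpen. The cache complexity of multithreaded cache oblivious algorithms. *Theory of Computing Systems* 45, 2009.

[12] Y. Gu, Z. Napier, Y. Sun. Analysis of work-stealing and parallel cache complexity. APoCS 2022. arXiv:2111.04994.

[13] C. Leiserson, T. Schardl, W. Suksompong. Upper bounds on number of steals in rooted trees. arXiv:1706.03184.

[14] Y. Tang, W. Gao. Balanced partitioning of several cache-oblivious algorithms. arXiv:2011.01441.
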